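# The Price of Not Knowing the Instance in Best Arm Identification for Combinatorial Semi-bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial semi-bandits, a single algorithm can match the optimal sample complexity of every instance as the error probability $\delta$ tends to zero. We determine how close it can come at a given $\delta\le 1/10$. For $K$ independent unit-variance Gaussian arms and actions of size at most $D$, the best ratio to the instance optimum, in the worst case over action sets, is

$$1+\min\left\{\frac{D}{\ln(1/\delta)},\ \sqrt{\frac{K}{\ln(1/\delta)}}\right\},$$

up to powers of $\ln K$ and a doubly logarithmic term in the smallest gap. The main step is a Gaussian-width lower bound that holds on every instance for every adaptive $\delta$-PAC algorithm. The square-root loss already occurs for perfect matchings in a planar bipartite multigraph, where the change-of-measure bound can also be loose by this factor. Our lower bounds allow unlimited computation. The matching algorithm is not claimed to run in polynomial time.

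## 1. Statistical optimality at finite confidence

### 1.1 Problem: competing with the best algorithm for each instance

**Input.** There are $K\ge2$ independent arms $\mathcal N(\mu_k,1)$ and a known action set $\mathcal X\subseteq\{0,1\}^K$ with $|\mathcal X|\ge2$. Each action has at most $D$ arms, and each arm lies in some action. The unknown mean $\mu$ belongs to the set $\Lambda$ of vectors for which $\langle x,\mu\rangle$ has a unique maximizer $i^\star(\mu)$ in $\mathcal X$.

**Rule.** In each round the learner selects an action and sees one sample from each of its arms. After $\tau$ rounds it returns an action $\hat\imath$. It may be randomized. It is *$\delta$-PAC* if, for every mean in $\Lambda$, it stops almost surely and errs with probability at most $\delta$.

**Goal.** Make $\mathbb E_\mu[\tau]$ comparable, for all $\mu$ at once, to

$$\mathrm{OPT}_\delta(\mu)=\inf\{\mathbb E_\mu[\tau]:\text{ the algorithm is }\delta\text{-PAC}\}.$$

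An algorithm in this infimum may be tuned to $\mu$, but must be correct on all of $\Lambda$.

As $\delta\to0$, we have $\mathrm{OPT}_\delta(\mu)\sim T^\star(\mu)\ln(1/\delta)$, where $T^\star$ is the characteristic time, and one algorithm attains this for all $\mu$ [GK16, JMKK21]. Tzeng, Wang, Proutiere and Lu [TWPL23] propose P-FWS, for which they state asymptotic optimality, polynomial running time, and polynomial sample complexity at moderate confidence. Their moderate-confidence guarantee makes no comparison with the optimum.

**(Question)** How close to $\mathrm{OPT}_\delta$ can one algorithm stay when $\delta$ is fixed?

### 1.2 Our results

Throughout, $\delta\le1/10$ and

$$L=\ln(1/\delta),\qquad \ell=\ln(eK),\qquad R=1+\min\{D/L,\sqrt{K/L}\}.$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. Write $x^\star=i^\star(\mu)$, $\Delta_x=\langle x^\star-x,\mu\rangle$ and $\Delta_{\min}=\min_{x\ne x^\star}\Delta_x$.

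**Theorem 1 (optimal ratio).**

(i) For every $\mathcal X$ there is a $\delta$-PAC algorithm such that, for all $\mu\in\Lambda$,

$$\mathbb E_\mu[\tau]\lesssim\Big(\ell^4R+\ell\ln\ln(3+\Delta_{\min}^{-1})\Big)\,\mathrm{OPT}_\delta(\mu).$$

(ii) For all $K\ge2$, $1\le D\le K$ and $\delta\le1/10$, there is an action set with at most $K$ arms and actions of size at most $D$ with the following property. Every $\delta$-PAC algorithm has an instance $\mu$ with $\Delta_{\min}\ge1/\ell$ and

$$\mathbb E_\mu[\tau]\gtrsim \ell^{-4}R\ \mathrm{OPT}_\delta(\mu).$$

At constant confidence the ratio is thus $\min\{D,\sqrt K\}$ up to logarithms. A polylogarithmic ratio for all action sets requires $\ln(1/\delta)\ge D/\mathrm{polylog}(K)$.

Part (i) needs a stronger lower bound on $\mathrm{OPT}_\delta$ than change of measure provides. Let $\Sigma=\mathrm{conv}(\mathcal X)$ be the set of arm allocations, and $\Sigma_+$ its vectors with positive entries. For $\omega\in\Sigma_+$, put $\|u\|_{1/\omega}^2=\sum_ku_k^2/\omega_k$, and let $g_\omega$ have independent $\mathcal N(0,1/\omega_k)$ entries. Define

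$$T^\star=2\min_{\omega\in\Sigma_+}\max_{x\ne x^\star}\frac{\|x-x^\star\|_{1/\omega}^2}{\Delta_x^2},\qquad
\gamma^\star=\inf_{\omega\in\Sigma_+}\left(\mathbb E\max_{x\ne x^\star}\frac{\langle x-x^\star,g_\omega\rangle_+}{\Delta_x}\right)^2 .$$

Apart from the positive part, which only increases it, $\gamma^\star$ is the Gaussian-width complexity of [KJKJ20, WKJ21]. Let $\chi=\min_{\omega\in\Sigma_+}\max_k1/\omega_k$ be the fractional covering number.

**Theorem 2 (lower bound on every instance).** For every $\mathcal X$ and $\mu\in\Lambda$,

$$\mathrm{OPT}_\delta(\mu)\gtrsim \ell^{-3}\,\gamma^\star\sqrt{L/K}.$$

The *ring* is a cycle of length $2n$ with every second edge doubled. It is a planar bipartite multigraph with $K=3n$ edges.

**Theorem 3 (sharpness on matchings).**

(i) For every $\mathcal X$ and $\mu\in\Lambda$, $\ \mathrm{OPT}_\delta(\mu)\lesssim T^\star(L+\sqrt{KL})+\chi\ell$.

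Now let $\mathcal X$ be the perfect matchings of the ring, with $n$ above an absolute constant and $L\le K$.

(ii) Some $\mu$ satisfies $T^\star\sqrt{KL}\lesssim\mathrm{OPT}_\delta(\mu)\lesssim\gamma^\star\sqrt{L/K}$.

(iii) Every $\delta$-PAC algorithm has an instance with $\Delta_{\min}\ge1$ and $\mathbb E_\mu[\tau]\gtrsim\ell^{-1}\sqrt{K/L}\ \mathrm{OPT}_\delta(\mu)$.

### 1.3 Limits of prior bounds

The Gaussian maximal inequality gives

$$\gamma^\star\le T^\star\ln|\mathcal X|\le T^\star\min\{K,D\ell\}.\tag{1}$$

Comparing a width-based guarantee with $T^\star L$ therefore leaves a factor as large as $K/L$.

- **One arm per round.** Chen, Gupta, Li, Qiao and Wang [CGL+17] give the closest earlier result. At constant confidence, they separate general from tuned algorithms by a factor $K/\mathrm{polylog}(K)$. Their tuned algorithm concentrates its samples on single arms. Theorem 1 shows that the answer changes polynomially when one pulls the actions themselves.
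- **Gaussian width.** [KJKJ20] prove upper bounds in terms of $\gamma^\star+T^\star L$ for linear bandits. Their matching lower bound applies only to non-adaptive maximum likelihood. [WKJ21] give an oracle-efficient semi-bandit algorithm with a bound in terms of $(\gamma^\star+T^\star)L$. For arbitrary algorithms, change of measure and (1) give only $\gamma^\star L/K$. Theorem 2 replaces $L/K$ by its square root, up to logarithms.
- **Gaussian testing.** The $\sqrt K$ cost of testing a Gaussian mean is classical [IS03]. [ABDL10] study detection for combinatorial classes, and [JP25] relate testing to estimation on orthosymmetric convex sets. These results concern non-adaptive observations. We must handle adaptive sampling and action sets without symmetry.

None of our proofs uses the guarantees of P-FWS.

## 2. Preliminaries

We use three standard facts.

- A $\sigma$-Lipschitz function of a standard Gaussian vector is $\sigma$-sub-Gaussian about its mean.
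- The expectation of a convex function of independent centered Gaussians is nondecreasing in their variances.
- The Donsker–Varadhan inequality states that $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi e^f$.

We write $\mathrm{kl}$ for the Bernoulli divergence. Let

$$\mathrm{Alt}(\mu)=\{\lambda\in\mathbb R^K:\langle x-x^\star,\lambda\rangle\ge0\text{ for some }x\ne x^\star\}.$$

This is the closure of $\{\lambda\in\Lambda:i^\star(\lambda)\neq x^\star\}$.

As in the Kiefer–Wolfowitz theorem, let $\omega^0$ maximize $\sum_k\ln\omega_k$ over $\Sigma$. First-order optimality gives

$$\sum_kx_k/\omega^0_k\le K\quad\text{for all }x\in\mathcal X.\tag{2}$$

Consequently $\omega_k^0\ge1/K$ and $T^\star\le4K/\Delta_{\min}^2$. Also $T^\star\ge2/\Delta_{\min}^2$, since allocations have entries at most $1$.

**Lemma 1 (truncation).** Fix a $\delta$-PAC algorithm with $\mathbb E_\mu[\tau]<\infty$, and put $t=\lceil4\mathbb E_\mu[\tau]\rceil$. Let it pull a fixed action after stopping. Let $P_\lambda$ be the law of its first $t$ rounds, including its internal randomness, and let $\bar N_k$ be the expected number of samples of arm $k$ under $P_\mu$. For every prior $\Pi$ on $\mathrm{Alt}(\mu)$, the mixture $P_\Pi$ satisfies

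$$\mathrm{KL}(P_\mu\|P_\Pi)\ge L/6.\tag{3}$$

Moreover, $t\le7\mathbb E_\mu[\tau]$ and $\|x-x^\star\|^2_{1/\bar N}\le3\Delta_x^2/L$ for all $x$. Finally,

$$\mathrm{OPT}_\delta(\mu)\gtrsim T^\star L+\chi.\tag{4}$$

*Proof.* Let $E=\{\tau\le t,\ \hat\imath=x^\star\}$. Markov's inequality gives $P_\mu(E)\ge1/2$. Since $P_\lambda(E)$ is continuous in $\lambda$, it is at most $\delta$ throughout $\mathrm{Alt}(\mu)$. Data processing gives (3), because $\mathrm{kl}(1/2,\delta)\ge(L-\ln4)/2\ge L/6$.

The probability of $E\cap\{\tau=0\}$ does not depend on the mean. Hence $\mathbb E_\mu[\tau]\ge0.4$, and $1\le t\le7\mathbb E_\mu[\tau]$.

If arm $k$ is not in every action, changing $\mu_k$ alone can reach $\mathrm{Alt}(\mu)$. So $E$ occurs without a sample of $k$ with $P_\mu$-probability at most $\delta$, and $\bar N_k\ge0.4$. All other arms have $\bar N_k=t$. Since $\bar N/t\in\Sigma$, we get $t\ge0.4\chi$.

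For a point mass at $\lambda$, the divergence in (3) is $\frac12\sum_k\bar N_k(\lambda_k-\mu_k)^2$. Its minimum subject to $\langle x-x^\star,\lambda\rangle\ge0$ is $\Delta_x^2/(2\|x-x^\star\|^2_{1/\bar N})$. This gives the norm bound and $t\ge T^\star L/6$. ∎

**Lemma 2 (rounding).** For $\omega\in\Sigma$ and $t>0$, some list of at most $9(t+\chi\ell)$ actions contains each arm $k$ at least $t\omega_k$ times.

*Proof.* Let $\omega'$ attain $\chi$. Draw $\lceil8(t+\chi\ell)\rceil$ independent actions with mean $(t\omega+\chi\ell\omega')/(t+\chi\ell)$. The count of arm $k$ has mean at least $8(t\omega_k+\ell)$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-\ell}<1/K$. Take a union bound. ∎

## 3. Our lower bound: Gaussian width against adaptive sampling

To use (3), we need a mixture of alternatives that is hard to detect. The uniform distribution on a family of actions may not work: its coordinates can be strongly correlated, and a learner can use early samples to aim later ones. We first remove such correlations by reweighting the family.

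### 3.1 A structural observation about families of sets

**Lemma 3 (tilting).** Let $B\subseteq[K]$ and $r\ge1$. Suppose $\mathcal P\subseteq\{0,1\}^B$ has $M\ge2$ points, all within Hamming distance $r$ of some $z\in\{0,1\}^B$. Then $\ln M\le r\ell$.

Put $\beta=\ln M/(2r\ell)$. There is a distribution $\pi$ on $\mathcal P$, with mean $p$ and $\max_x\pi(x)\le M^{-1/2}$, such that every $\rho\ll\pi$ with mean $m$ satisfies

$$\sum_{k\in B}\mathrm{kl}(m_k,p_k)\le\beta^{-1}\,\mathrm{KL}(\rho\|\pi).\tag{5}$$

Property (5) is a form of entropic independence [AJK+22]. Extracting a pseudorandom part of an arbitrary set family by an extremal choice is also familiar from [ALWZ21].

*Proof.* For $p\in[0,1]^B$, let $Q_p$ be the product Bernoulli law with mean $p$. Choose $p$ maximizing the continuous function

$$\Phi(p)=\sum_{x\in\mathcal P}Q_p(x)^\beta,$$

and set $\pi(x)=Q_p(x)^\beta/\Phi(p)$.

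Flip each coordinate of $z$ independently with probability $1/(K+1)$. The resulting product law gives each point of $\mathcal P$ mass at least $K^{-r}/e\ge e^{-r\ell}$. Hence $\ln M\le r\ell$ and $\Phi(p)\ge Me^{-\beta r\ell}=\sqrt M$. The latter bounds $\max_x\pi(x)$.

By maximality and Jensen's inequality,

$$\ln\Phi(p)\ge\ln\Phi(m)\ge\mathbb E_\rho\ln\frac{Q_m(x)^\beta}{\rho(x)}.$$

Therefore

$$\mathrm{KL}(\rho\|\pi)=\mathbb E_\rho\ln\frac{\rho(x)}{Q_p(x)^\beta}+\ln\Phi(p)\ge\beta\,\mathbb E_\rho\ln\frac{Q_m(x)}{Q_p(x)}=\beta\sum_k\mathrm{kl}(m_k,p_k).$$

Taking $\rho=\pi$ shows that $p$ is the mean of $\pi$. ∎

### 3.2 The tilted prior resists adaptive sampling

**Lemma 4 (mixture bound).** Let $\pi$ have mean $p$ and satisfy (5). Let $\pi'$ be $\pi$ conditioned on a set of mass at least $e^{-2}$. For $a\in\mathbb R$, let $v_x=a(x-p)$, extended by zero outside $B$. Let $\Pi$ be the law of $\mu+v_x$ for $x\sim\pi'$.

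Consider any sampling rule run for $t$ rounds, with expected counts $\bar N$ under $\mu$. Put

$$\eta=ta^2/\beta,\qquad V=a^2\sum_{k\in B}\bar N_kp_k(1-p_k).$$

Then $\mathrm{KL}(P_\mu\|P_\Pi)\le4V$. If $\eta\le1/3$, then also $\mathrm{KL}(P_\mu\|P_\Pi)\le\eta(V+1)$.

*Proof.* Convexity of the divergence and $\pi'\le e^2\pi$ give the bound $e^2V/2\le4V$.

For the second bound, regard each sample as the increment over a unit time interval of a Brownian motion whose drift is the arm's mean. Reveal the whole path, while the sampling rule still uses only the increments. This can only increase the divergence.

For $s\in[0,t]$, let $N_k(s)$ be the time spent observing arm $k$. Let $W_k(s)$ be its accumulated observation minus $\mu_kN_k(s)$. Under $\mu$, the $W_k$ are orthogonal continuous martingales with quadratic variations $N_k$. The log-likelihood ratio of $\mu+v$ to $\mu$ is

$$h_s(v)=\langle v,W(s)\rangle-\tfrac12\sum_kN_k(s)v_k^2.$$

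Let $G_s=\mathbb E_{x\sim\pi'}e^{h_s(v_x)}$. The posterior is $\rho_s(x)=\pi'(x)e^{h_s(v_x)}/G_s$; denote its mean by $m_s$. Set

$$I_s=-\mathbb E_\mu\ln G_s,\qquad J=2+\sup_{s\le t}\mathbb E_\mu\mathrm{KL}(\rho_s\|\pi').$$

We must bound $I_t$. The quantity $J$ is finite because $\pi'$ has finite support. Also $\mathbb E_\mu\mathrm{KL}(\rho_s\|\pi)\le J$.

**(Step 1) The posterior mean controls the divergence.** We have $dG_s/G_s=\langle a(m_s-p),dW(s)\rangle$, with a bounded integrand. Itô's formula, Pinsker's inequality and (5) give

$$I_s\le\frac{a^2}{2}\int_0^s\mathbb E_\mu\|m_u-p\|_2^2\,du\le\frac{\eta J}{4}.\tag{6}$$

**(Step 2) The learner cannot aim at the posterior.** Let $U_s=\sum_kN_k(s)\,\mathbb E_{x\sim\rho_s}[v_{x,k}^2]$. Apply Donsker–Varadhan to $(x_k-p_k)^2\in[0,1]$, and use $e^y\le1+2y$ on $[0,1]$:

$$\mathbb E_{\rho_s}(x_k-p_k)^2\le\mathrm{kl}(m_{s,k},p_k)+2p_k(1-p_k).$$

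Multiply by $a^2N_k(s)$ and sum over $k$. Bounding $N_k(s)$ by $t$ in the first term and using (5), we get

$$\mathbb E_\mu U_s\le\eta J+2V.\tag{7}$$

**(Step 3) Closing the inequalities.** Let $G'_s=\mathbb E_{x\sim\pi'}e^{h_s(2v_x)}$. It is a likelihood ratio, so $\mathbb E_\mu\ln G_s'\le0$. We have the identities

$$\mathbb E_{\rho_s}h_s(v_x)=\mathrm{KL}(\rho_s\|\pi')+\ln G_s,\qquad \mathbb E_{\rho_s}h_s(2v_x)=2\,\mathbb E_{\rho_s}h_s(v_x)-U_s.$$

Donsker–Varadhan, applied to $h_s(2v_x)$, now yields

$$\mathrm{KL}(\rho_s\|\pi')\le U_s+\ln G_s'-2\ln G_s.$$

Take expectations and use (6) and (7) to obtain $J\le2+2V+\frac32\eta J$. For $\eta\le1/3$ this gives $J\le4(V+1)$. Substitution in (6) finishes the proof. ∎

### 3.3 Proof of Theorem 2

Take an algorithm, $t$ and $\bar N$ as in Lemma 1. Let $\omega=\frac12(\bar N/t+\omega^0)$. We bound the width in the definition of $\gamma^\star$ at this allocation.

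For $\theta=1,\frac12,\frac14,\dots$, let $B_\theta=\{k:\theta/2<\omega_k\le\theta\}$. By (2), only $O(\ell)$ of these sets are nonempty, and each action has at most $2K\theta$ arms in $B_\theta$. Also $\bar N_k\le2t\theta$ on $B_\theta$.

Fix a nonempty $B=B_\theta$ and $\Delta>0$, and put

$$\mathcal F=\{x|_B:x\in\mathcal X,\ \Delta_x\le\Delta\}.$$

Its Hamming diameter is at most $4K\theta$.

**(Step 1) Local packings are small.** Suppose $\mathcal P\subseteq\mathcal F$ has $M\ge2$ points within Hamming distance $r\ge1$ of some $z\in\mathcal F$, with pairwise distances greater than $r/2$. We show that

$$r\ln M\lesssim\ell t\Delta^2\sqrt{\theta r/L}.\tag{8}$$

Take $\pi,p,\beta$ from Lemma 3. At most one point of $\mathcal P$ has $\|x-p\|_2^2\le r/8$. The other points have total mass at least $1-2^{-1/2}$, and each satisfies

$$\langle x-x^\star|_B,\ x-p\rangle+\langle p-x^\star|_B,\ -(x-p)\rangle=\|x-p\|_2^2>r/8.$$

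One of the two terms exceeds $r/16$, and $p$ is an average of points of $\mathcal F$. So each such $x$ has a sign $\sigma$ and a point $y\in\mathcal F$ with

$$\langle y-x^\star|_B,\ \sigma(x-p)\rangle>r/16.$$

One sign $\sigma$ works on a set of mass at least $(1-2^{-1/2})/2>e^{-2}$. Condition $\pi$ on this set and take $a=16\sigma\Delta/r$. Under $\mu+v_x$, an action with gap at most $\Delta$ and restriction $y$ beats $x^\star$. The prior of Lemma 4 is therefore supported on $\mathrm{Alt}(\mu)$.

By (3) and Lemma 4, $L\le24V$. In particular $V+1\le12V$. It follows that

$$L\le72\,\eta V.$$

Indeed, for $\eta>1/3$ this follows from $L\le24V$. For $\eta\le1/3$ it follows from $L\le6\eta(V+1)$.

Since $\sum_kp_k(1-p_k)\le\mathbb E_\pi\|x-z\|_2^2\le r$, we have $V\le2t\theta a^2r$. Also $\eta=2ta^2r\ell/\ln M$. Substituting gives

$$r^2\ln M\lesssim\ell\theta t^2\Delta^4/L.$$

Multiply by $\ln M\le r\ell$ and take square roots to obtain (8).

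**(Step 2) Chaining.** Let $Z$ be standard Gaussian on $B$, and define

$$\psi(r)=\max_{z\in\mathcal F}\ \mathbb E\max_{x\in\mathcal F:\ \|x-z\|_1\le r}\langle x-z,Z\rangle.$$

Then $\psi(r)=0$ for $r<1$. For $r\ge1$, take a maximal subset of a ball of radius $r$ in $\mathcal F$ with pairwise distances greater than $r/2$. If it has $M$ points, it divides the ball into $M$ pieces of radius at most $r/2$.

On each piece, the maximum of $\langle x-z,Z\rangle$ is $\sqrt r$-Lipschitz. Its mean is at most $\psi(r/2)$, since changing the center does not change the mean. Thus

$$\psi(r)\le\psi(r/2)+\sqrt{2r\ln M}.$$

By (8), the increments at $r=4K\theta\,2^{-j}$ are bounded by a geometric sequence. Hence

$$\psi(4K\theta)^2\lesssim\ell t\Delta^2\theta\sqrt{K/L}.$$

The entries of $g_\omega$ on $B_\theta$ have variance at most $2/\theta$. Summing over the $O(\ell)$ sets $B_\theta$ gives

$$\mathbb E\max_{x:\Delta_x\le\Delta}\langle x-x^\star,g_\omega\rangle\lesssim\Delta\Big(\ell^3t\sqrt{K/L}\Big)^{1/2}.\tag{9}$$

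**(Step 3) All gaps at once.** For $j\ge0$, let $\Delta^{(j)}=2^j\Delta_{\min}$ and

$$Y_j=\max_{x:\Delta_x\le\Delta^{(j)}}\langle x-x^\star,g_\omega\rangle/\Delta^{(j)}.$$

Then $\sqrt{\gamma^\star}\le2\,\mathbb E\sup_jY_j$. By Lemma 1 and (2), every $x\neq x^\star$ satisfies

$$1\le\|x-x^\star\|^2_{1/\omega}\le\min\{6t\Delta_x^2/L,\ 4K\}.$$

In particular $\Delta_{\min}^{-2}\le6t/L$, so $\mathrm{Var}(Y_j)\le(6t/L)\min\{1,4K\cdot4^{-j}\}$. These variances sum to $O(\ell t/L)$. Finally,

$$\mathbb E\sup_jY_j\le\sup_j\mathbb EY_j+\Big(\sum_j\mathrm{Var}(Y_j)\Big)^{1/2}.$$

With (9), this gives $\gamma^\star\lesssim\ell^3t\sqrt{K/L}$. The theorem follows from $t\le7\mathbb E_\mu[\tau]$. ∎

## 4. An algorithm attaining the optimal ratio

### 4.1 Design

We use the width-based elimination of [KJKJ20], restarted with doubling budgets. For $A\subseteq\mathcal X$, define

$$\phi(A,\omega,u)=\mathbb E\max_{x,y\in A}\langle x-y,g_\omega\rangle+\sqrt{2u}\,\max_{x,y\in A}\|x-y\|_{1/\omega}.$$

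**Algorithm 1.** Put $H=\lfloor\log_2K\rfloor+2$. In phase $j=1,2,\dots$, set $t_j=2^j\chi\ell$, $u_j=\ln(2Hj^2/\delta)$ and $A=\mathcal X$. Repeat the following stage $H$ times.

1. Choose $\omega\in\Sigma_+$ whose value $\phi=\phi(A,\omega,u_j)$ is within a factor $2$ of the infimum.
2. Pull the list given by Lemma 2 for $(\omega,t_j)$. Compute $\hat\mu$ from these samples alone.
3. Remove every $x\in A$ with $\max_{y\in A}\langle y-x,\hat\mu\rangle>\phi/\sqrt{t_j}$.
4. If one action remains, return it.

### 4.2 Proof of Theorem 1(i)

**(Step 1) Correctness.** Call a stage *good* if $\langle x-y,\hat\mu-\mu\rangle\le\phi/\sqrt{t_j}$ for all $x,y\in A$. By Gaussian concentration, this has conditional probability at least $1-e^{-u_j}$. A good stage that starts with $x^\star\in A$ retains $x^\star$ and leaves only gaps at most $2\phi/\sqrt{t_j}$. The error probability is at most $\sum_j\delta/(2j^2)\le\delta$.

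**(Step 2) A sufficient budget.** Suppose that all stages of phase $j$ are good and that

$$t_j\ge C(\gamma^\star+T^\star u_j)\tag{10}$$

for a large absolute constant $C$.

By (2) and Cauchy–Schwarz, $\phi(\mathcal X,\omega^0,u_j)\lesssim K\sqrt{u_j}$. Since $T^\star\ge2/\Delta_{\min}^2$, the first stage leaves only gaps at most $K\Delta_{\min}$.

Now suppose all gaps in $A$ are at most $\Delta$. At the average of a near-minimizer for $\gamma^\star$ and a minimizer for $T^\star$, we have $\phi\lesssim\Delta\sqrt{\gamma^\star+T^\star u_j}$. Each further stage therefore halves the largest gap. The algorithm stops within the $H$ stages.

**(Step 3) Expected cost.** Phase $j$ uses at most $18Ht_j$ rounds. If (10) holds, it stops with conditional probability at least $19/20$.

Let $\xi=\ln\ln(3+\Delta_{\min}^{-1})$. Since $j\le\log_2t_j$ and $T^\star\le4K/\Delta_{\min}^2$, condition (10) holds whenever $t_j$ exceeds a constant multiple of $1+\gamma^\star+T^\star(L+\ell+\xi)$. Summing geometric series gives

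$$\mathbb E_\mu[\tau]\lesssim\ell\big(\chi\ell+\gamma^\star+T^\star(L+\ell+\xi)\big).\tag{11}$$

In particular, the algorithm stops almost surely.

Theorem 2, together with (1) and (4), gives

$$\gamma^\star\lesssim\min\{\ell^3\sqrt{K/L},\ \ell D/L\}\ \mathrm{OPT}_\delta(\mu).$$

Bounding the other terms of (11) by (4) proves the claim. ∎

## 5. Our examples: easy to verify, hard to identify

To bound $\mathrm{OPT}_\delta(\mu)$ from above, we combine a test tuned to $\mu$ with a general algorithm, following an idea of [CGL+17].

**Lemma 5 (verification).** Suppose a test uses at most $t\ge1$ rounds and accepts with probability at least $1/2$ under $\mu$. Suppose it accepts with probability at most $\delta/10$ under every $\lambda\in\mathrm{Alt}(\mu)$. Then $\mathrm{OPT}_\delta(\mu)\le10t$.

*Proof.* In attempt $i=1,2,\dots$, run $2i$ independent copies of the test, and return $x^\star$ if at least $i$ accept. After a failed attempt, advance a separate $(\delta/2)$-PAC algorithm by one round, and return its answer if it stops.

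This procedure stops almost surely on $\Lambda$. Its error probability is at most $\delta/2+\sum_{i\ge1}(4\delta/10)^i\le\delta$. Under $\mu$, each attempt succeeds with probability at least $1/2$. The expected cost is thus at most $\sum_i2^{1-i}(2it+1)=8t+2$. ∎

### 5.1 Codes: proof of Theorem 1(ii)

Set

$$b=\lceil L\rceil,\qquad q=\left\lfloor\min\{D/b,\sqrt{K/b}\}\right\rfloor,\qquad n=qb.$$

Then $n\le D$, $nq\le K$ and $R\lesssim q+1$. If $q$ is bounded by an absolute constant, two singleton actions with gap $1$ prove the claim. So assume $q$ is large.

The arms form an array $[n]\times[q]$. A word in $[q]^n$ is an action containing one arm from each row. The distance between two words is the number of rows where they differ.

**(Step 1) The action set.** There is a list of $M=\lceil(q/8)^n\rceil$ words with these properties.

(a) At least half the entries are *isolated*, meaning at distance greater than $n/\ln q$ from every other entry.

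(b) For every set $I$ of $m\ge1$ arms in distinct rows, the average of $2^{-|x\cap I|}$ over the list is at most $e^{-m/(4q)}$.

To see this, draw the words independently and uniformly. A ball of radius $n/\ln q$ has at most $2^nq^{n/\ln q}=(2e)^n$ words. An entry fails to be isolated with probability at most $(e/4)^n$, so (a) fails with probability at most $2(e/4)^n$.

For (b), we have $\mathbb E\,2^{-|x\cap I|}=(1-1/(2q))^m\le e^{-m/(2q)}$. The difference from the required bound is at least $\zeta=e^{-n/(4q)}/(8q)$. By Hoeffding's inequality, (b) fails with probability at most $(q+1)^ne^{-2M\zeta^2}$. Both failure probabilities tend to zero as $q\to\infty$, uniformly over $n\ge q$.

Let $\mathcal X$ be the set of listed words. By (b) with $m=1$, it covers every arm. For each isolated word $z$, viewed as a 0/1 vector, let $\mu^z=z/n$. Its best action is $z$, and $\Delta_{\min}\ge1/\ln q\ge1/\ell$.

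**(Step 2) Identification takes $\Omega(qn^2)$ rounds.** Run a $\delta$-PAC algorithm for at most $t=qn^2/100$ rounds. We simulate it with more information.

Give the simulator a table $Y$ of the first $n^2$ samples of every arm. When a further sample of arm $k$ is first requested, reveal the bit $z_k$. The simulator then generates all later samples of that arm from its own randomness.

At most $nt/n^2=nq/100$ bits are revealed, and at most $n$ of them are ones. Given $Y$ and all internal randomness, the answer string determines the output. After padding with zeros, the number of such strings is at most

$$\sum_{i\le n}\binom{\lfloor nq/100\rfloor}{i}\le(eq/100)^n.$$

So $Y$ and the internal randomness determine a set $\mathcal O$ of at most $(eq/100)^n$ possible outputs.

Under $\mu^z$, the log-likelihood ratio of $Y$ relative to the zero mean has law $\mathcal N(n/2,n)$. It exceeds $n$ with probability at most $e^{-n/8}$. Hence

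$$\mathbb P_{\mu^z}(z\in\mathcal O)\le e^{-n/8}+e^n\,\mathbb P_0(z\in\mathcal O).$$

The average over isolated $z$ is at most $e^{-n/8}+2(8e^2/100)^n\le1/2$. For some isolated $z$, therefore, $\mathbb P_{\mu^z}(\tau>t)\ge1/2-\delta$. This gives $\mathbb E_{\mu^z}[\tau]\gtrsim qn^2$.

**(Step 3) Verification takes $O(\ell^4n^2)$ rounds.** Fix an isolated $z$. For each power of two $m\le n$, put $a_m=1/(6\ell\sqrt{nm})$ and do the following.

- Draw $\lceil8n/m\rceil$ independent uniform entries of the list.
- Pull each drawn word in a block of $\lceil10\ell/a_m^2\rceil$ rounds.
- Reject if, in any block, the empirical mean of an observed arm differs from its value in $\mu^z$ by at least $a_m$.

Accept if there is no rejection. Each $m$ costs $O(\ell^3n^2)$ rounds, for a total of $O(\ell^4n^2)$.

There are at most $18n^2$ comparisons. Under $\mu^z$, each rejects with probability at most $2e^{-5\ell}$. So the test accepts with probability at least $1/2$.

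Now let $\lambda\in\mathrm{Alt}(\mu^z)$, and let $s_i$ be the largest value of $|\lambda_k-\mu^z_k|$ in row $i$. Some action $x$ has $\langle x-z,\lambda-\mu^z\rangle\ge1/\ell$, so $\sum_is_i\ge1/(2\ell)$. Because $\sum_{m\le n}m^{-1/2}\le2\sqrt n$, there is an $m$ for which the $m$-th largest $s_i$ is at least $1/(4\ell\sqrt{nm})$.

Round this $m$ down to a power of two. We obtain a set $I$ of $m$ arms in distinct rows whose means have each moved by at least $a_m$. In a block at level $m$, each observed arm of $I$ causes rejection with probability at least $1/2$, independently. By (b), the test accepts with probability at most

$$\big(e^{-m/(4q)}\big)^{8n/m}=e^{-2b}\le\delta/10.$$

Lemma 5 gives $\mathrm{OPT}_\delta(\mu^z)\lesssim\ell^4n^2$. Together with Step 2, the ratio is $\Omega(q/\ell^4)=\Omega(R/\ell^4)$. ∎

### 5.2 Matchings: proof of Theorem 3

**Part (i).** We use the classical chi-square test. Put $u=\min\{1/2,\sqrt{L/K}\}$ and $t=4LT^\star/u$. Apply Lemma 2 to $t$ and an allocation attaining $T^\star$, obtaining counts $N_k$. Accept if

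$$S=\sum_kN_k(\hat\mu_k-\mu_k)^2\le K+\sqrt{2K}.$$

Under $\mu$, Cantelli's inequality gives acceptance probability at least $1/2$.

Under $\lambda\in\mathrm{Alt}(\mu)$, the statistic is noncentral chi-square with parameter $\nu=\sum_kN_k(\lambda_k-\mu_k)^2\ge2t/T^\star$. Thus

$$\mathbb E_\lambda e^{-uS}=(1+2u)^{-K/2}e^{-u\nu/(1+2u)}\le e^{-Ku+Ku^2-u\nu/2}.$$

The acceptance probability is at most $\exp(u\sqrt{2K}+Ku^2-4L)\le e^{-2L}\le\delta/10$. Lemma 5 proves (i).

**The ring.** One perfect matching $x^\circ$ consists of the $n$ single edges. Each of the other $2^n$ selects one edge from every parallel pair.

Give each single edge mean $\kappa$, and give the $i$-th pair means $\alpha_i$ and $-\alpha_i$. If $\|\alpha\|_1<n\kappa$, then $x^\circ$ is best and $\Delta_{\min}=n\kappa-\|\alpha\|_1$. The allocation with all entries $1/3$ belongs to $\Sigma$, so

$$\chi\le3,\qquad T^\star\le12n/\Delta_{\min}^2.\tag{12}$$

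Any $t$ rounds can be simulated from $t$ samples of every edge. For known $\kappa$, these samples have a sufficient statistic consisting of independent variables $\mathcal N(\sqrt{2t}\,\alpha_i,1)$, $i\le n$.

**Part (ii).** Take $\alpha=0$ and $\kappa=1/n$. Every suboptimal action has gap $1$. Since all entries of $g_\omega$ have variance at least $1$, each pair contributes at least $1/\sqrt\pi$ to the expected maximum. Hence $\gamma^\star\gtrsim n^2$. By (i) and (12),

$$\mathrm{OPT}_\delta(\mu)\lesssim n\sqrt{nL}\lesssim\gamma^\star\sqrt{L/K}.$$

For the other inequality, draw $\alpha_i=\pm1/n$ with independent uniform signs. This prior is supported on $\mathrm{Alt}(\mu)$. From $\ln\cosh y\ge y^2/2-y^4/12$, we get

$$\mathrm{KL}\Big(\mathcal N(0,1)\,\Big\|\,\tfrac12\mathcal N(a,1)+\tfrac12\mathcal N(-a,1)\Big)\le a^4/4.$$

With $t$ from Lemma 1 and $a=\sqrt{2t}/n$, inequality (3) yields $L/6\le t^2/n^3$. Therefore $\mathrm{OPT}_\delta(\mu)\gtrsim n\sqrt{nL}\gtrsim T^\star\sqrt{KL}$.

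**Part (iii).** We adapt the moment-matching lower bound for estimating an $\ell_1$ norm [LNS99, CL11]. We need the following consequence of [CL11, Lemma 1] and Bernstein's approximation theorem for $|s|$, also stated there.

> There is an absolute $c_0>0$ such that, for every even $k\ge2$, two probability measures $\nu_0,\nu_1$ on $[-1,1]$ have equal moments through order $k$ and satisfy $\int|s|\,d\nu_1-\int|s|\,d\nu_0\ge c_0/k$.

Set $t=n$, $k=2\lceil\ell\rceil$, $h=\sqrt{k/(2e^3t)}$ and $\varepsilon=c_0h/(4k)$. Under prior $j\in\{0,1\}$, draw the $\alpha_i/h$ independently from $\nu_j$. Let $\kappa$ be the midpoint of the two values of $\mathbb E|\alpha_i|$.

For large $n$, Chebyshev's inequality gives each of the following with failure probability at most $16k^2/(c_0^2n)\le0.1$:

$$\|\alpha\|_1\le n\kappa-n\varepsilon\ \text{ under prior }0,\qquad \|\alpha\|_1\ge n\kappa\ \text{ under prior }1.$$

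The means $\sqrt{2t}\,\alpha_i$ have squares at most $k/e^3$. Expand the two one-coordinate mixture densities, relative to $\mathcal N(0,1)$, in Hermite polynomials. Terms through degree $k$ cancel. By orthogonality and Cauchy–Schwarz, their total variation distance is at most

$$\Big(\sum_{j>k}\frac{(k/e^3)^j}{j!}\Big)^{1/2}\le\Big(\sum_{j>k}e^{-2j}\Big)^{1/2}\le e^{-k}.$$

The two $t$-round experiments are therefore within total variation $ne^{-k}\le0.1$.

Let $E=\{\tau\le t,\ \hat\imath=x^\circ\}$. As in Lemma 1, $E$ has probability at most $\delta$ whenever $\|\alpha\|_1\ge n\kappa$. Its probability is thus at most $0.2$ under prior $1$, and at most $0.3$ under prior $0$.

Some instance with $\|\alpha\|_1\le n\kappa-n\varepsilon$ consequently has $\mathbb P_\mu(E)\le1/3$. On this instance, $\mathbb P_\mu(\tau>t)\ge1/2$, so $\mathbb E_\mu[\tau]\ge n/2$.

The same instance has $\Delta_{\min}^2\ge n^2\varepsilon^2\gtrsim n/\ell$, so $\Delta_{\min}\ge1$ for large $n$. By (12), $T^\star\lesssim\ell$. Part (i) gives $\mathrm{OPT}_\delta(\mu)\lesssim\ell\sqrt{KL}$, and the ratio is $\Omega(\ell^{-1}\sqrt{K/L})$. ∎

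## 6. Conclusion and open questions

At finite confidence, an algorithm can exceed $T^\star\ln(1/\delta)$ for two reasons: that bound may understate the instance optimum, and the algorithm does not know the instance. For $L\le K$, apart from logarithms and the cost of covering the arms, neither need cost more than $\sqrt{K/L}$. Each can cost that much on matchings. Theorem 1 also gives the dependence of the second loss on the action size.

Three questions remain.

- What are the exact logarithmic factors in Theorem 1?
- For which action sets can the ratio $R$ be attained in polynomial time at every confidence level?
- Does Theorem 2 have an analogue for Bernoulli rewards? Lemma 4 uses the Gaussian likelihood.
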